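# Consistent Structured Prediction with Optimal Convex and Saddle-Point Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess risk bound of a consistent surrogate is useful in structured prediction only if its constants are polynomial in the length of the outputs. Such surrogates are known for losses with a suitable low-rank decomposition. For every loss on a finite output space, we determine the best constant that any convex surrogate can achieve, up to a factor smaller than 3.6. It is the best constant in a data-processing inequality for the Bayes risk of the loss. It follows that the max-min margin loss is optimal up to this factor for Hamming and matching losses, and that the edit distance has no surrogate with polynomial constants. We then study saddle-point surrogates, in which the maximization is moved outside the expectation. We characterize their best constant up to a polynomial and prove that they can be exponentially better than every convex surrogate. The separating loss is Tyler's likelihood for robust covariance estimation. This loss is easy for statistical query algorithms, so the barrier cannot be derived from statistical query lower bounds.

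## 1. Introduction

A structured predictor outputs a sequence, a permutation or a matrix, and a task loss measures its errors. The task loss is hard to optimize, so training replaces it by a convex surrogate and decodes the resulting scores. Consistency alone is easy to obtain, since one may estimate the whole conditional distribution. The difficulty is quantitative. Risk bounds multiply the radius of the scores, the Lipschitz constant of the surrogate and the constant of a comparison inequality. Osokin et al. (2017) showed that the resulting constants can be exponential in the length of the outputs, and they used them to distinguish easy losses from hard ones.

Polynomial constants have been obtained for particular surrogates. Nowak-Vila et al. (2020) obtained them for max-min margin Markov networks ($\mathrm{M^4N}$) on decomposable and matching losses. This leaves the basic question open. **Which losses admit a convex surrogate with polynomial constants, and what is the best constant?**

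Lower bounds that cover all convex surrogates are of two kinds. The first kind concerns the dimension of the scores (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021; Chornomaz et al., 2024; Zhang, 2026) and does not control the constants. The second kind is derived from statistical query (SQ) hardness (Feldman et al., 2015; 2017). It controls the constants, but only for problems that are hard for all SQ algorithms.

This paper answers the question. The results are the following.

- Theorem 3.2 determines the best constant of a convex surrogate, for every loss and every accuracy, within a factor 3.6. By Proposition 2.2, the answer also covers bounded convex surrogates of polynomial dimension in any geometry.
- Corollary 3.3 shows that the max-min loss, with a suitable embedding and decoding, is optimal within this factor for Hamming and matching losses. Theorem 3.4 gives an unconditional $2^{\Omega(\sqrt n)}$ lower bound for the edit distance on strings of length $n$.
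- Theorem 4.1 shows that for saddle-point surrogates the SQ obstruction is the only one.
- Theorem 5.1 shows that for convex surrogates it is not. In dimension $d+1$, Tyler's loss has saddle-point surrogates with polynomial constants, while every convex surrogate has constant at least $2^{d-3}$.

## 2. Surrogate Methods and Their Constants

### 2.1. Structured Prediction Setting

Let $\mathcal Y$ be a finite output space with $|\mathcal Y|\ge2$, and let $\Delta$ be the set of distributions on it. Let $\mathcal A$ be a compact metric space of decisions, usually finite, and let $L:\mathcal A\times\mathcal Y\to\mathbb R$ be continuous. Functions of $y$ are extended linearly to $\Delta$, and $L$ is extended linearly to random decisions. The Bayes risk and the excess risk are
$$\ell(p)=\min_a L(a,p),\qquad \delta\ell(a,p)=L(a,p)-\ell(p).$$

**Definition 2.1 (Optimal constant).** An *$M$-surrogate* is a function $S:K\times\mathcal Y\to\mathbb R$ that is convex and $M$-Lipschitz in its first argument. Here $K$ is a nonempty closed convex subset of the unit ball of a separable Hilbert space. Put $s(p)=\inf_vS(v,p)$ and $\delta s(v,p)=S(v,p)-s(p)$. The surrogate has *slack* $\varepsilon\ge0$ if some decoding $\mathrm{dec}$, from $K$ to random decisions, satisfies
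$$\delta\ell(\mathrm{dec}(v),p)\le\delta s(v,p)+\varepsilon\qquad\text{for all }v\in K,\ p\in\Delta.\tag{1}$$
We write $M_\varepsilon(L)$ for the infimum of all $M$ such that some $M$-surrogate has slack $\varepsilon$.

The radius and the comparison constant are normalized to one, so $M$ is the product described in the introduction. Slack zero means consistency with a linear comparison inequality. Decodings may be randomized, so all our lower bounds also hold for deterministic ones.

### 2.2. What the Constant Measures

**Generalization.** Let $\Pi$ be the projection onto $K$. The extension $\inf_{v'\in K}\{S(v',y)+M\|v-v'\|\}$ is convex, $M$-Lipschitz and at least $S(\Pi v,y)$. Consider inputs with a kernel bounded by $\kappa^2$. Suppose that a pointwise minimizer of the conditional surrogate risk has norm at most $R$ in the associated vector-valued RKHS. By (1), averaged stochastic gradient descent on $n$ examples then has expected excess task risk at most $\varepsilon+M\kappa R/\sqrt n$.

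**Other comparison inequalities.** The linear form of (1) is not a restriction. Let $0\le L\le1$, and take a convex surrogate with radius $r$ and Lipschitz constant $G$. If $\delta s<\zeta$ implies $\delta\ell\le\varepsilon$, then $\delta\ell\le\varepsilon+\delta s/\zeta$, and so $M_\varepsilon(L)\le rG/\zeta$. Ratios of this form govern the bounds of Osokin et al. (2017).

**Other geometries.** Up to polynomial factors, the Hilbert geometry is equivalent to a bound on the dimension and the range.

**Proposition 2.2 (Dimension and range).**

(a) If an $M$-surrogate has slack $\varepsilon$ and $0<\eta\le M$, then some $8M$-surrogate of dimension $O((M/\eta)^4\log|\mathcal Y|)$ has slack $\varepsilon+\eta$.

(b) If a convex surrogate on a compact convex subset of $\mathbb R^k$ takes values in $[0,B]$ and satisfies (1), then $M_{\varepsilon+\eta}(L)\le kB^2/\eta$ for $0<\eta\le B$.

## 3. Optimal Convex Surrogates

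### 3.1. Characterization

A *signal* is a finite-valued random variable $Z$ jointly distributed with an output $Y$. For a function $f$ on $\Delta$, write $f(Y)$ for its value at the law of $Y$. Write $f(Y|Z)$ for its expected value at the conditional law of $Y$ given $Z$. Thus $\ell(Y|Z)$ is the smallest risk achievable after observing $Z$.

Following Blackwell (1953), we write $\Theta\succeq Z$ if $f(Y|\Theta)\le f(Y|Z)$ for every concave $f:\Delta\to\mathbb R$. This relation depends only on the laws of $(\Theta,Y)$ and $(Z,Y)$. For a joint law of all three variables, define
$$\mathrm{cut}(\Theta;Y|Z)=\max_{f}\ \mathbb E\,\big|\mathbb E[f(\Theta)|Z,Y]-\mathbb E[f(\Theta)|Z]\big|,$$
where $f$ ranges over functions with values in $\{-1,1\}$. It vanishes exactly when $\Theta$ and $Y$ are independent given $Z$. We omit $Z$ when it is constant.

**Definition 3.1 (Data-processing constants).** Let $\Lambda_\varepsilon(L)$ be the smallest $\Lambda\ge0$ such that
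$$\ell(Y|Z)-\ell(Y|\Theta)\le\varepsilon+\Lambda\,\mathrm{cut}(\Theta;Y|Z)\tag{2}$$
for all jointly distributed $(\Theta,Z,Y)$ with $\Theta\succeq Z$. Let $\Lambda^0_\varepsilon(L)\le\Lambda_\varepsilon(L)$ be the smallest such constant when $Z$ is required to be constant.

If $f$ could also depend on $(Z,Y)$, the cut would become a total variation distance, as in the deficiency of Le Cam (1964). Definition 3.1 involves only the Bayes risk of the task loss.

Let $K_G<1.79$ be Grothendieck's constant.

**Theorem 3.2 (Optimal constant).** For every loss $L$ and every $\varepsilon\ge0$,
$$\frac{\Lambda_\varepsilon(L)}{K_G}\ \le\ M_\varepsilon(L)\ \le\ 2\Lambda_\varepsilon(L).$$

*Sketch of the proof.* A decoding exists exactly when $s-\ell$ is concave up to $\varepsilon$. The Bayes risk of every $M$-surrogate satisfies an inequality of the form (2), by the inequalities of Jensen and Grothendieck. These two facts give the lower bound. Conversely, for any two signals, duality produces a surrogate that nearly attains this inequality for some coupling of the signals. A second minimax argument produces one surrogate that serves all signals at once. The full proof is in Appendix B.

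### 3.2. Constants for Specific Losses

**Hamming and matching losses.** Let $F(L)$ be the infimum of $\max_a\|x_a\|\max_y\|g_y\|$ over all decompositions $L(a,y)=c(y)+\langle x_a,g_y\rangle$. The max-min loss of Nowak-Vila et al. (2020) associated with such a decomposition is
$$S(v,y)=\max_{p\in\Delta}\min_a\Big\langle x_a+v,\sum_{y'}p_{y'}g_{y'}\Big\rangle-\langle v,g_y\rangle.\tag{3}$$

**Corollary 3.3 (Optimality of the max-min loss).** Let $\mathcal A$ be finite, and suppose that all decisions are optimal for some $q\in\Delta$ of full support. Then
$$F(L)/(2K_G)\le M_0(L)\le F(L).$$
The upper bound is given by (3) on the convex hull of the vectors $-x_a$, where $-\sum_a\nu_ax_a$ is decoded as a draw from $\nu$.

The hypothesis holds with $q$ uniform for the 0-1 loss and for the Hamming losses on sequences and on permutations.

**Edit distance.** For the Levenshtein distance with unit costs, polynomial constants are impossible.

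**Theorem 3.4 (Edit distance).** Let $m\ge8$ be even. Let $L$ be the edit distance on $\mathcal A=\mathcal Y$, the set of strings of length at most $5m^2$ over five letters. For $\varepsilon=1/(48m^{3/2})$,
$$K_G\,M_\varepsilon(L)\ \ge\ \Lambda^0_\varepsilon(L)\ \ge\ \frac{2^{m/2}}{32\sqrt m}.$$

The bound makes no complexity assumption, and it allows arbitrary computation in the surrogate and the decoding.

## 4. Saddle-Point Surrogates

In (3), the maximization takes place inside the loss of each example. We now move it outside the expectation.

A *saddle-point $M$-surrogate* is a function $S(v,w,y)$ on $K\times K'\times\mathcal Y$, with $K$ and $K'$ as in Definition 2.1. It is convex in $v$, concave in $w$, and $M$-Lipschitz in each. Its risk is $S(v,p)=\sup_wS(v,w,p)$. With this risk, (1) defines a constant $M^{\rm sp}_\varepsilon(L)\le M_\varepsilon(L)$. Stochastic gradient descent-ascent on samples from $p$ minimizes such a risk at rate $O(M/\sqrt n)$ (Nemirovski et al., 2009).

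**Theorem 4.1 (Optimal saddle-point constant).** For every loss, $\Lambda^0_\varepsilon(L)\le2K_G\,M^{\rm sp}_\varepsilon(L)$. If $0\le L\le1$ and $0<\eta\le1$, then
$$M^{\rm sp}_{\varepsilon+3\eta}(L)\le\frac{2T^2}{\eta},\qquad T=\Big\lceil 8\Big(\frac{1+3\Lambda^0_\varepsilon(L)}{\eta}\Big)^4\log|\mathcal Y|\Big\rceil .$$
Moreover, $T$ statistical queries of tolerance $\eta/T$ suffice to find a decision of expected excess risk at most $\varepsilon+3\eta$.

A statistical query returns $\phi(p)$, up to the tolerance, for a chosen $\phi:\mathcal Y\to[-1,1]$. The constant $\Lambda^0_\varepsilon$ is a variant of the statistical dimension of Feldman (2017), and the last statement follows his multiplicative-weights argument. The new step converts the adaptive algorithm into one saddle-point problem, at a cost polynomial in the number of rounds. The first inequality also extends Theorem 3.4 to saddle-point surrogates.

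## 5. Comparison of the Two Classes

The constants $\Lambda$ and $\Lambda^0$ differ only through the conditioning on $Z$. We show that this difference can be exponential.

Let $D=d+1$, $N=2^{6d^2}$ and $\mathcal Y=\{0,\dots,2N\}^D$, so that an output has $O(d^3)$ bits. For a positive definite matrix $\Sigma$, let
$$L(\Sigma,y)=D\log\big(y^\top\Sigma y+\operatorname{tr}\Sigma\big)-\log\det\Sigma.\tag{4}$$
This is the loss of Tyler (1987) for the inverse shape matrix, with $yy^\top$ regularized to $yy^\top+I$. It is invariant under scaling of $\Sigma$. We take
$$\mathcal A=\{\Sigma\succ0:\ \det\Sigma=1,\ \operatorname{tr}\Sigma\le\beta\},\qquad\beta=D(1+4N^2).$$
On this set, $0\le L\le2D\log\beta=O(d^3)$.

**Theorem 5.1 (Exponential separation).** For $d\ge4$ and $0<\varepsilon\le1$, the loss (4) satisfies
$$M_\varepsilon(L)\ge2^{d-3},\qquad \Lambda_0^0(L)=O(d^{9/2}),\qquad M^{\rm sp}_\varepsilon(L)\le\mathrm{poly}(d,1/\varepsilon).$$

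The upper bounds come from geodesic convexity (Auderset et al., 2005; Wiesel, 2012). The lower bound comes from a property of all convex surrogates.

Put $h=2^{-6d(d-1)}$. Call a random vector $\Xi\in\mathbb R^d$ *flat* if $\Xi+[0,h]e_d\subset[0,2]^d$ and $\langle n,\Xi\rangle$ is constant for some $n$ with $n_d=1$ and $\|n\|_1\le2$.

**Theorem 5.2 (Shifted hyperplanes).** Let $d\ge2$, and let $S$ be a bounded measurable $M$-surrogate with outputs in $[0,2]^d$. There is a flat $\Xi$ with the following property. If $U$ is independent of $\Xi$ and uniform on $[0,1]$, and $Y=\Xi+hUe_d$, then
$$s(Y)-s(Y|U)\le2^{3-d}M.$$

*Sketch of the proof.* Average the optimal scores over random lines through the output. The average varies slowly with the output. So, for a convex surrogate, knowing such a line is worth little more than knowing a small cell around the output. Passing from a thin tube to a line inside it is a problem of dimension one less. Passing from the cell to the output is a second such problem. The total value of information therefore doubles with each dimension, while it cannot exceed $2M$. The full proof is in Appendix E.

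## 6. Conclusion

Inequality (2) decides which losses have convex surrogates with polynomial constants. Its restriction to constant $Z$ decides the same question for saddle-point surrogates. All three possible situations occur. Hamming and matching losses have efficient convex surrogates, Tyler's loss has only efficient saddle-point surrogates, and the edit distance has neither.

These statements concern the constants in risk bounds. The general constructions use randomized decodings and are not claimed to run in polynomial time. The lower bounds do not exclude methods that solve a convex problem to exponentially high accuracy.

# Organization of the Appendix

- **A. Notation and Standard Tools**
- **B. Characterization of the Optimal Constant:** Theorem 3.2 and Proposition 2.2.
- **C. Certificates and Saddle-Point Surrogates:** Corollary 3.3 and Theorem 4.1.
- **D. Lower Bound for the Edit Distance:** Theorem 3.4.
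- **E. Exponential Separation:** Theorems 5.2 and 5.1.

## A. Notation and Standard Tools

We use the following classical results.

- *Minimax theorem (Kneser).* Let a function be convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Then $\min\sup=\sup\min$.
- *Grothendieck's inequality.* For a real matrix $A$ and vectors $g_i,u_j$ in a Hilbert unit ball, $\sum A_{ij}\langle g_i,u_j\rangle\le K_G\max_{e_i,f_j=\pm1}\sum A_{ij}e_if_j$. Moreover $K_G<1.79$ (Krivine, 1979).
- *Online gradient descent* (Zinkevich, 2003). On $m$ convex $M$-Lipschitz functions over $K$, the regret is at most $2M\sqrt m$.
- *Johnson–Lindenstrauss lemma.* For $n$ unit vectors and $0<\delta<1$, some linear map into dimension $O(\delta^{-2}\log n)$ preserves all their inner products up to $\delta$.
- *John's theorem.* Every convex body $K\subset\mathbb R^k$ satisfies $c+E\subset K\subset c+kE$ for some point $c$ and centered ellipsoid $E$.

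**Envelope surrogates.** Take countably many vectors $u_i$ in a unit ball and bounded numbers $b(i,y)$. On the closed convex hull of the $u_i$, define
$$S_{u,b}(v,y)=\inf_\alpha\Big\{\sum_i\alpha_ib(i,y)+M\Big\|v-\sum_i\alpha_iu_i\Big\|\Big\},\tag{5}$$
where $\alpha$ ranges over finitely supported probability vectors. This is an $M$-surrogate, and $S_{u,b}(u_i,y)\le b(i,y)$.

## B. Characterization of the Optimal Constant

### B.1. Removing the Decoding

The case $s=\ell$ of the next lemma underlies the embeddings of Finocchiaro et al. (2019). Cao et al. (2025) construct smooth surrogates for which $s-\ell$ is concave.

**Lemma B.1.** A surrogate has slack $\varepsilon$ if and only if, for every output $Y$ and signal $\Theta$,
$$s(Y)-s(Y|\Theta)\ge\ell(Y)-\ell(Y|\Theta)-\varepsilon.\tag{6}$$
In that case (6) holds for every random variable $\Theta$, and some concave $k$ satisfies $s-\ell\le k\le s-\ell+\varepsilon$.

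*Proof.* Assume (1), and let $p$ be the law of $Y$. Averaging (1) over the conditional laws given any $\Theta$ yields
$$S(v,p)-s(Y|\Theta)\ge L(\mathrm{dec}(v),p)-\ell(Y|\Theta)-\varepsilon\ge\ell(Y)-\ell(Y|\Theta)-\varepsilon.$$
Taking the infimum over $v$ gives (6).

Now assume (6). Let $k(p)$ be the supremum of $(s-\ell)(Y|\Theta)$ over all signals $\Theta$, with $Y\sim p$. This is the concave envelope of $s-\ell$, and (6) gives $s-\ell\le k\le s-\ell+\varepsilon$.

Fix $v$. The function $L(a,p)-S(v,p)+k(p)-\varepsilon$ is concave in $p$. It is affine in the loss vector of the random decision $a$, which ranges over a compact convex set. For each $p$, its minimum over $a$ is at most zero. By the minimax theorem, one random decision $\mathrm{dec}(v)$ makes it at most zero for all $p$. Since $k\ge s-\ell$, this gives (1). ∎

### B.2. Data Processing and Its Converse

**Lemma B.2.** If $u(\Theta)$ lies in a Hilbert unit ball, then
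$$\mathbb E\big\|\mathbb E[u(\Theta)|Z,Y]-\mathbb E[u(\Theta)|Z]\big\|\le K_G\,\mathrm{cut}(\Theta;Y|Z).\tag{7}$$
Every $M$-surrogate satisfies $s(Y|Z)-s(Y|\Theta)\le K_GM\,\mathrm{cut}(\Theta;Y|Z)$.

*Proof.* Inequality (7) is Grothendieck's inequality for the matrix
$$A_{(z,y),\theta}=P(z,y)\big(P(\theta|z,y)-P(\theta|z)\big).$$
Let $u(\theta)$ minimize the surrogate risk given $\Theta=\theta$. It exists by weak compactness. By (7) and the Lipschitz property,
$$s(Y|Z)\le\mathbb E\,S(\mathbb E[u|Z],Y)\le\mathbb E\,S(\mathbb E[u|Z,Y],Y)+K_GM\,\mathrm{cut}(\Theta;Y|Z).$$
By Jensen's inequality, the last expectation is at most $\mathbb E\,S(u(\Theta),Y)=s(Y|\Theta)$. ∎

**Lemma B.3.** Fix laws of $(\Theta,Y)$ and $(Z,Y)$ with the same marginal for $Y$. They extend to a joint law of $(\Theta,Z,Y)$ for which
$$\sup_S\ \{s(Y|Z)-s(Y|\Theta)\}\ge\tfrac M2\,\mathrm{cut}(\Theta;Y|Z),$$
where $S$ ranges over $M$-surrogates.

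*Proof.* Consider kernels $\pi(\theta|z,y)$ and $\kappa(\theta|z)$. Call $\pi$ admissible if it produces the prescribed law of $(\Theta,Y)$. For a positive semidefinite matrix $\Gamma$ with diagonal at most one, put $\|x\|_\Gamma=(x^\top\Gamma x)^{1/2}$ and
$$\Phi(\pi,\kappa,\Gamma)=\mathbb E\,\|\pi(\cdot|Z,Y)-\kappa(\cdot|Z)\|_\Gamma .$$
This function is continuous, convex in $(\pi,\kappa)$ and concave in $\Gamma$. With $\pi$ restricted to admissible kernels, it has a saddle point $(\pi^*,\kappa^*,\Gamma^*)$, of value $\Phi^*$. Use $\pi^*$ to define the joint law.

**Lower bound on the value.** For a sign vector $f$, take $\Gamma=ff^\top$ and $w(z)=\sum_\theta\kappa^*(\theta|z)f(\theta)$. Then $\mathbb E|\mathbb E[f|Z,Y]-w(Z)|\le\Phi^*$. Jensen's inequality gives $\mathbb E|\mathbb E[f|Z]-w(Z)|\le\Phi^*$ as well. Hence $\mathrm{cut}(\Theta;Y|Z)\le2\Phi^*$.

**Construction of the surrogate.** Let the vectors $u_\theta$ have Gram matrix $\Gamma^*$, and consider (5) with arbitrary $b$. Its Bayes risk satisfies $s(Y|\Theta)\le\mathbb E\,b(\Theta,Y)$. Writing the score used at $Z=z$ as $\sum_\theta\kappa(\theta|z)u_\theta$, we obtain
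$$s(Y|Z)-s(Y|\Theta)\ge\min_{\pi,\kappa}\Big\{\mathbb E\sum_\theta\pi(\theta|Z,Y)b(\theta,Y)-\mathbb E\,b(\Theta,Y)+M\Phi(\pi,\kappa,\Gamma^*)\Big\}.$$
Here $\pi$ ranges over all kernels. Take the supremum over $b$ and exchange it with the minimum. The inner supremum is infinite unless $\pi$ is admissible, so the resulting value is $M\Phi^*$. ∎

### B.3. Compactness

Subtracting a function of $y$ from a surrogate changes none of the differences above. So we may assume that $\inf_vS(v,y)=0$ for all $y$, and then $0\le S\le2M$. Let $\mathcal S_M$ be the set of Bayes risks of these normalized $M$-surrogates.

**Lemma B.4.** The set $\mathcal S_M$ is convex and compact in the uniform norm.

*Proof.* For convexity, assign the loss $\lambda S_1(v_1,y)+(1-\lambda)S_2(v_2,y)$ to the point $(\sqrt\lambda v_1,\sqrt{1-\lambda}\,v_2)$. By Cauchy–Schwarz this is an $M$-surrogate. Its Bayes risk is $\lambda s_1+(1-\lambda)s_2$.

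The members of $\mathcal S_M$ are uniformly bounded and uniformly Lipschitz, so it remains to prove closedness. Let $s_n\to s$, and let $(p_i)$ be dense in $\Delta$. Let $u_{n,i}$ minimize $S_n(\cdot,p_i)$. Along a subsequence, all values $S_n(u_{n,i},y)$ and all inner products $\langle u_{n,i},u_{n,j}\rangle$ converge. Write the limits as $b(i,y)$ and $\langle u_i,u_j\rangle$, and let $s'$ be the Bayes risk of $S_{u,b}$.

We have $s'(p_i)\le b(i,p_i)=s(p_i)$, so $s'\le s$ by continuity. For finitely supported probability vectors $\kappa$ and $\alpha^y$, convexity and the Lipschitz property give
$$\sum_yp_y\Big\{\sum_i\alpha^y_iS_n(u_{n,i},y)+M\Big\|\sum_i(\kappa_i-\alpha_i^y)u_{n,i}\Big\|\Big\}\ge S_n\Big(\sum_i\kappa_iu_{n,i},\,p\Big)\ge s_n(p).$$
Passing to the limit gives $s'\ge s$. Thus $s=s'\in\mathcal S_M$. ∎

### B.4. Proof of Theorem 3.2

**Lower bound.** Let an $M$-surrogate have slack $\varepsilon$, and let $\Theta\succeq Z$. With $k$ from Lemma B.1,
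$$(s-\ell)(Y|Z)\ge k(Y|Z)-\varepsilon\ge k(Y|\Theta)-\varepsilon\ge(s-\ell)(Y|\Theta)-\varepsilon.$$
Together with Lemma B.2, this proves (2) with $\Lambda=K_GM$.

**Upper bound.** Let $M=2\Lambda_\varepsilon(L)$. Each instance of (6) is a closed affine constraint on $s\in\mathcal S_M$. By Lemmas B.1 and B.4, it suffices to satisfy any finite family of instances $(\Theta_j,Y_j)$. By the minimax theorem, it suffices to satisfy each convex combination of them.

Draw an index $J$ with the weights of the combination, and set $Z=J$, $\Theta=(J,\Theta_J)$ and $Y=Y_J$. Then $\Theta\succeq Z$, and the combined constraint is
$$s(Y|Z)-s(Y|\Theta)\ge\ell(Y|Z)-\ell(Y|\Theta)-\varepsilon .$$
Replace the joint law by the one from Lemma B.3. This changes neither the constraint nor the relation $\Theta\succeq Z$. For the new law, the maximum of the left side over $\mathcal S_M$ is at least $\Lambda_\varepsilon(L)\,\mathrm{cut}(\Theta;Y|Z)$. By (2), this is at least the right side. ∎

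### B.5. Proof of Proposition 2.2

**(a)** Let $m=\lceil36M^2/\eta^2\rceil$ and $\delta=2M/\sqrt m\le\eta/3$. For $i\in\mathcal Y^m$, let $p_i$ be the empirical distribution of $i$. Let $u_i$ be the average iterate of online gradient descent on this sequence, and put $b(i,y)=S(u_i,y)$. For $i\sim p^{\otimes m}$, the regret bound and the concavity of $s$ give
$$s(p)\le\mathbb E\,b(i,p)\le\mathbb E\,s(p_i)+\delta\le s(p)+\delta.\tag{8}$$

Fix an empirical distribution $q$. For any probability vectors $\alpha^y$, put $v_y=\sum_i\alpha_i^yu_i$ and $\bar v=\sum_yq_yv_y$. Then
$$s(q)\le S(\bar v,q)\le\sum_yq_y\Big\{\sum_i\alpha_i^yb(i,y)+M\|v_y-\bar v\|\Big\}.$$
Write each norm term as a maximum over $\|g_y\|\le M$, apply the minimax theorem, and set $h_y=g_y-\sum_{y'}q_{y'}g_{y'}$. This gives $\|h_y\|\le2M$, $\sum_yq_yh_y=0$ and
$$s(q)\le\sum_yq_y\min_i\{b(i,y)+\langle h_y,u_i\rangle\}.$$

Apply the Johnson–Lindenstrauss lemma with accuracy $1/\sqrt m$ to the directions of all the $u_i$ and all the $h_y$, over all empirical $q$. We obtain a map $P$ into dimension $O(m^2\log|\mathcal Y|)$. It at most doubles their norms and changes each $\langle h_y,u_i\rangle$ by at most $\delta$.

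Let $S'$ be the envelope (5) with vectors $Pu_i$, values $b$ and Lipschitz constant $4M$. Since $\|Ph_y\|\le4M$,
$$S'(v,y)\ge\min_i\{b(i,y)+\langle Ph_y,Pu_i-v\rangle\}.$$
Averaging over $y\sim q$ cancels the term in $v$, so $s'(q)\ge s(q)-\delta$. For every $p$, concavity and (8) now give $s'(p)\ge\mathbb E\,s'(p_i)\ge s(p)-2\delta$. Also $s'(p)\le\min_ib(i,p)\le s(p)+\delta$. By Lemma B.1, $S'$ has slack $\varepsilon+3\delta$. Rescaling its domain from radius two to radius one gives the constant $8M$.

**(b)** Work in the affine hull of the domain $K$, and take $c,E$ from John's theorem. Put $\gamma=\eta/B$ and $K_\gamma=c+(1-\gamma)(K-c)$. Then $K_\gamma+\gamma E\subset K$, so $S$ is $(B/\gamma)$-Lipschitz on $K_\gamma$ for the norm with unit ball $E$. In that norm $K_\gamma$ has radius at most $k$. By convexity, restricting to $K_\gamma$ raises the Bayes risk by at most $\gamma B=\eta$. Rescaling proves the claim. ∎

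## C. Certificates and Saddle-Point Surrogates

### C.1. Certificates of Optimality

**Lemma C.1.** Let $\Lambda=\Lambda^0_\varepsilon(L)$ and $q\in\Delta$, and let $\mathcal A'\subset\mathcal A$ be finite and nonempty. There is a random pair of functions $f:\mathcal A'\to\{\pm1\}$ and $\phi:\mathcal Y\to\{\pm1\}$ such that
$$b(y)=\min_{a\in\mathcal A'}\big\{L(a,y)+\Lambda\,\mathbb E[f(a)(\phi(y)-\phi(q))]\big\}$$
satisfies $b(q)\ge\ell(q)-\varepsilon$.

*Proof.* We have $\mathrm{cut}(\Theta;Y)=\max_{f,\phi}\operatorname{Cov}(f(\Theta),\phi(Y))$. Write the minimum in the definition of $b$ as a minimum over kernels from $\mathcal Y$ to $\mathcal A'$. By the minimax theorem, the largest possible value of $b(q)$ is
$$\min_\Theta\ \{\mathbb E\,L(\Theta,Y)+\Lambda\,\mathrm{cut}(\Theta;Y)\},$$
where $Y\sim q$ and $\Theta$ takes values in $\mathcal A'$. Since $\mathbb E\,L(\Theta,Y)\ge\ell(Y|\Theta)$, inequality (2) shows that this is at least $\ell(q)-\varepsilon$. ∎

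**Proof of Corollary 3.3.** For $v=-\sum_a\nu_ax_a$, the inner minimum in (3) is at most zero for all $p$, with equality at $q$. Hence $S(v,y)=L(\nu,y)-c(y)$, and the two excess risks coincide. This proves the upper bound.

For the lower bound, apply Lemma C.1 with $\varepsilon=0$ and $\mathcal A'=\mathcal A$. For each $a$, the function
$$y\mapsto L(a,y)+\Lambda\,\mathbb E[f(a)(\phi(y)-\phi(q))]-b(y)$$
is nonnegative and has $q$-mean at most zero. It therefore vanishes. This is a decomposition of $L$ in the space of square-integrable functions of $(f,\phi)$. It gives $F(L)\le2\Lambda^0_0(L)\le2K_GM_0(L)$. ∎

### C.2. Lower Bound in Theorem 4.1

Take a saddle-point $M$-surrogate with slack $\varepsilon$. Let $Y\sim p$, and let $p_\Theta$ be its conditional law given a signal $\Theta$. Let $(v^*,w^*)$ be a saddle point of $S(\cdot,\cdot,p)$, which exists by weak compactness.

Apply Lemma B.2 with constant $Z$ to the convex surrogates $S(\cdot,w^*,y)$ and $-S(v^*,\cdot,y)$. Adding the two inequalities gives
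$$\mathbb E\,\delta s(v^*,p_\Theta)\le\mathbb E\Big[\sup_wS(v^*,w,p_\Theta)-\inf_vS(v,w^*,p_\Theta)\Big]\le2K_GM\,\mathrm{cut}(\Theta;Y).$$
By (1), the left side is at least $\ell(Y)-\ell(Y|\Theta)-\varepsilon$. ∎

### C.3. Upper Bound in Theorem 4.1

Write $\Lambda=\Lambda^0_\varepsilon(L)$.

**Step 1. A random query tests a candidate distribution.** For $q\in\Delta$, let $a_q$ be an optimal decision. Apply Lemma C.1 to a set $\mathcal A'$ whose loss vectors form an $\eta$-net in the supremum norm. For every $p$,
$$\ell(p)+\eta\ge b(p)-\Lambda\,\mathbb E|\phi(p)-\phi(q)|.$$
The function $c=L(a_q,\cdot)-b$ satisfies $c(q)\le\varepsilon$ and $|c|\le1+2\Lambda$. Hence
$$\delta\ell(a_q,p)\le\varepsilon+\eta+|c(p)-c(q)|+\Lambda\,\mathbb E|\phi(p)-\phi(q)|.$$
Let $\mu_q$ choose the function $c/(1+2\Lambda)$ with probability $(1+2\Lambda)/(1+3\Lambda)$, and the random function $\phi$ otherwise. It is a finitely supported law on $[-1,1]^{\mathcal Y}$, and
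$$\delta\ell(a_q,p)\le\varepsilon+\eta+(1+3\Lambda)\,\mathbb E_{\phi\sim\mu_q}|\phi(p)-\phi(q)|.\tag{9}$$

**Step 2. A random decision tree.** Label a binary tree of depth $T$ at random, independently of $p$. The root carries the uniform distribution. At a node $n$ carrying $q_n$, draw $\phi_n\sim\mu_{q_n}$ and an independent threshold $\tau_n$ uniform on $[-1,1]$. The child along the edge $(n,\sigma)$, for $\sigma=\pm1$, carries the distribution proportional to
$$q_n(y)\exp\big(\gamma(\sigma-\phi_n(q_n))\phi_n(y)\big),\qquad\gamma=\sqrt{\log|\mathcal Y|/(2T)}.$$
The decision at a leaf is $a_{q_n}$, with $n$ uniform among its $T$ proper ancestors. Denote the whole labeling by $\omega$.

The *true path* of $p$ follows $\sigma=\operatorname{sign}(\phi_n(p)-\tau_n)$. Given the past and $\phi_n$, this sign has mean $\phi_n(p)$. Put $r_n=\phi_n(p)-\phi_n(q_n)$. By Hoeffding's lemma, one step along the true path changes $\mathrm{KL}(p\|q_n)$ by at most
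$$-\gamma(\sigma-\phi_n(q_n))\,r_n+2\gamma^2 .$$
The expectation of this quantity is $-\gamma\,\mathbb E\,r_n^2+2\gamma^2$. The initial divergence is at most $\log|\mathcal Y|$. So the average of $\mathbb E\,r_n^2$ along the path is at most $\sqrt{8\log|\mathcal Y|/T}$. By Cauchy–Schwarz and (9), the true leaf has expected excess risk at most $\varepsilon+2\eta$.

With probability at least $1-\eta$,
$$|\tau_n-\phi_n(p)|>\eta/T\quad\text{at every internal node of the true path.}\tag{10}$$
On this event, queries of tolerance $\eta/T$ follow the true path. This proves the statement on statistical queries.

**Step 3. The surrogate.** We represent random leaves by flows, as in the sequence form of a game (von Stengel, 1996). The random thresholds play the same role as in replicable rounding (Impagliazzo et al., 2022).

Consider functions $v_e(\omega)$ indexed by edges, with squared norm $T^{-1}\mathbb E\sum_ev_e^2$. Let $K$ consist of those that are almost surely nonnegative unit flows from the root to the leaves. Let $K'$ consist of those that are nonnegative and sum to at most one on each level. Both sets are closed, convex and contained in the unit ball. Define
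$$S(v,w,y)=\frac T\eta\,\mathbb E\sum_{e=(n,\sigma)}v_ew_e\,\sigma\,(\tau_n-\phi_n(y)).$$
This function is bilinear and $(2T^2/\eta)$-Lipschitz in each argument. To decode $v$, draw $\omega$, draw a leaf from the flow $v(\omega)$, and return its decision.

Fix $p$. Taking $w=0$ shows that every risk is nonnegative. The flow along the true path has risk zero, so $s(p)=0$.

For a general $v$, let $w$ be the indicator of the $T$ edges that leave the true path. On each of them, $\sigma(\tau_n-\phi_n(p))=|\tau_n-\phi_n(p)|$. Their total flow is the probability, given $\omega$, of missing the true leaf. By (10), the decoding misses the true leaf with probability at most $\delta s(v,p)+\eta$. Since $\delta\ell\le1$, inequality (1) holds with slack $\varepsilon+3\eta$. ∎

## D. Lower Bound for the Edit Distance

An alignment of strings $r$ and $y$ that matches $k$ pairs of equal letters costs at least $\max(|r|,|y|)-k$. If $|r|=|y|$, equality requires an alignment without insertions or deletions.

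**Step 1. Encoding.** The letters are $+,-,\mathtt s,\mathtt z,\mathtt o$. For $\theta,x\in\{\pm1\}^m$ and $t=m^2+m/2$, let
$$c(\theta)=\theta_1\mathtt s^m\cdots\theta_m\mathtt s^m,\qquad a_\theta=c(\theta)\,\mathtt z^t,\qquad y_x=\mathtt o^{m^2+m}\,\mathtt z^t\,c(x)\,\mathtt o^t .$$
All lengths are at most $5m^2$. Separators and crossing blocks of this kind are standard in string reductions (Bringmann & Künnemann, 2015).

Put $j=\langle\theta,x\rangle/2$, which is an integer. A common subsequence of $c(\theta)$ and $c(x)$ that matches signs with different indices misses at least $m$ separators. Its length is then at most $m^2$. So the longest common subsequence matches letters in place, and it has length $t+j$.

A common subsequence of $a_\theta$ and $y_x$ cannot use both the $c$ blocks and the $\mathtt z$ blocks. Its length is thus at most $t+j_+$, where $j_+=\max(j,0)$. Aligning $a_\theta$ with the prefix or the suffix of $y_x$ attains the resulting bound on the cost. Hence
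$$L(a_\theta,y_x)=|y_x|-t-j_+.\tag{11}$$

**Step 2. Restricting the decisions.** Let $A$ and $B$ be the strings $a_\theta$ with all signs $+$ and all signs $-$. Their length is $n=m+n_0$, where $n_0$ counts the *neutral* letters $\mathtt s,\mathtt z$.

Suppose $r$ has $n_+$ plus signs, $n_-$ minus signs and $k$ neutral letters. Its alignments with $A$ and with $B$ together match at most $n_++n_-+2\min(k,n_0)\le|r|+n_0$ pairs. Therefore
$$L(r,A)+L(r,B)\ge2\max(|r|,n)-|r|-n_0\ge m.$$
Every $a_\theta$ attains equality. Conversely, equality forces $|r|=n$, $k=n_0$ and $n_++n_-=m$, with all neutral letters matched in place. Then $r$ is some $a_\theta$.

Let $\lambda=1/(3m)$. Let $q$ give mass $(1-\lambda)/2$ to each of $A$ and $B$, and spread mass $\lambda$ uniformly over the $y_x$. If $r$ is not an $a_\theta$, then $e=L(r,A)+L(r,B)-m\ge1$ and $L(r,A)\le(m+1)e$. The triangle inequality gives
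$$L(r,q)-L(A,q)\ge(1-\lambda)e/2-\lambda(m+1)e\ge0.$$
By (11), all the $a_\theta$ have the same risk under $q$. They are therefore all optimal.

**Step 3. A signal with a small cut.** Let $\mathbb E_0$ denote expectation for $\xi$ uniform on $\{\pm1\}^m$. Put $j=\sum_i\xi_i/2$ and $\rho=2^{-m/2}$. We have $\mathbb E_0\cos(j\omega)=\cos^m(\omega/2)$, so
$$\frac{1-\cos(\pi j/2)}{1-\rho}$$
is a probability density. Write $\mathbb E_1$ for the corresponding expectation. Every Walsh coefficient of $e^{\mathrm i\pi j/2}$ has modulus $\rho$. So the nonconstant Walsh coefficients of the density have modulus at most $2\rho$.

Draw $\Theta$ uniformly from $\{\pm1\}^m$, and draw $\xi$ independently from this density. With probability $\lambda$, let $Y=y_x$ with $x_i=\Theta_i\xi_i$. Otherwise let $Y$ be $A$ or $B$ with equal probability. Then $Y\sim q$, and Parseval's identity gives
$$\mathrm{cut}(\Theta;Y)\le2\lambda\rho .$$

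**Step 4. The value of the signal.** By convexity,
$$g(\omega):=-\mathbb E_0\big[(1-\cos j\omega)\cos(\pi j/2)\big]=\tfrac\rho2\big[(1+\sin\omega)^{m/2}+(1-\sin\omega)^{m/2}\big]-\rho\ge0 .$$
The mean of $g$ over $[-\pi,\pi]$ is $P_0(j=0)-\rho$. Since $P_0(j=0)\ge1/\sqrt{2m}$ and $m\ge8$, this mean is at least $1/(2\sqrt m)$. Fejér's identity
$$|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\omega}{1-\cos\omega}\,d\omega$$
and the bound $1-\cos\omega\le2$ give $-\mathbb E_0[|j|\cos(\pi j/2)]\ge1/(4\sqrt m)$. Hence $\mathbb E_1|j|\ge\mathbb E_0|j|+1/(4\sqrt m)$.

Both laws of $j$ are symmetric. Using the decision $a_\Theta$ and (11), we obtain
$$\ell(Y)-\ell(Y|\Theta)\ge\lambda(\mathbb E_1j_+-\mathbb E_0j_+)\ge\frac{\lambda}{8\sqrt m}=2\varepsilon .$$
Thus $\Lambda^0_\varepsilon(L)\ge\varepsilon/(2\lambda\rho)=2^{m/2}/(32\sqrt m)$. Theorem 3.2 gives the bound on $M_\varepsilon(L)$. ∎

## E. Exponential Separation

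In this appendix $\eta=4^{-d}$ and $\sigma=\eta^3$, so that $h=\sigma^{d-1}$.

### E.1. Averaging over Lines

The next estimate is a form of the velocity averaging lemma of Golse et al. (1988).

**Lemma E.1.** Let $R$ be uniform on $[0,\eta]^t$, and let $u$ be a square-integrable Hilbert-valued function on $\mathbb R^t\times[0,\eta]^t$. Put $\bar u(x,w)=\mathbb E\,u(w-xR,R)$. For every $z\in\mathbb R^t$,
$$\int_0^1\!\!\int\|\bar u(x,w-z)-\bar u(x,w)\|^2\,dw\,dx\le\frac{4\pi\|z\|_1}{\eta}\,\mathbb E\int\|u(w,R)\|^2\,dw .$$

*Proof.* The Fourier transform of $\bar u$ in $w$ is $\mathbb E[e^{-2\pi\mathrm ix\langle\xi,R\rangle}\hat u(\xi,R)]$. For $\xi\ne0$, the variable $\langle\xi,R\rangle$ has a density $\varrho\le1/(\eta\|\xi\|_\infty)$. As a function of $x$, the transform is itself the Fourier transform of $\tau\mapsto\varrho(\tau)\,\mathbb E[\hat u(\xi,R)\mid\langle\xi,R\rangle=\tau]$. By Plancherel's theorem and Jensen's inequality, its squared $L^2$ norm in $x$ is at most
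$$\frac{\mathbb E\|\hat u(\xi,R)\|^2}{\eta\|\xi\|_\infty}.$$
Multiply by $|e^{-2\pi\mathrm i\langle\xi,z\rangle}-1|^2\le4\pi\|\xi\|_\infty\|z\|_1$, integrate over $\xi$, and apply Plancherel's theorem again. ∎

### E.2. Doubling the Value of Information

Let $Y_1$ be uniform on $[0,1]$. For $1\le t<d$, define
$$Y_{t+1}=(X,\ B+XR+\sigma Y_t).$$
Here $X$, $B$ and $R$ are fresh independent variables, uniform on $[0,1]$, $[0,1]^t$ and $[0,\eta]^t$. By induction, $Y_t\in[0,2]^t$.

For a bounded measurable $M$-surrogate $S$ with outputs in $[0,2]^t$, put
$$V(S)=\inf_v\mathbb E\,S(v,Y_t)-\mathbb E\inf_vS(v,Y_t)\ \in[0,2M].$$
All infima may be taken over a countable dense subset of $K$. They are therefore measurable and have measurable approximate minimizers.

A surrogate $S$ on $[0,2]^{t+1}$ has two kinds of *restrictions* to $[0,2]^t$, both of which are $M$-surrogates:
$$S_{b,r}(v,y)=\int_0^1S\big(v,(x,b+xr+\sigma y)\big)\,dx,\qquad S^x_{b,r}(v,y)=S\big(v,(x,b+xr+\sigma y)\big).$$

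**Lemma E.2.** For $1\le t<d$,
$$\mathbb E\,V(S_{B,R})+\mathbb E\,V(S^X_{B,R})\le V(S)+2^{2-d}M.$$

*Proof.* Put $A=B+\sigma Y_t$, $C=B+XR$ and $W=A+XR=C+\sigma Y_t$. Then $Y_{t+1}=(X,W)$. Define
$$s_{\rm line}=s(Y_{t+1}|A,R),\qquad s_{\rm cell}=s(Y_{t+1}|X,C).$$
From the definitions and the concavity of $s$,
$$\mathbb E\,V(S_{B,R})\le s(Y_{t+1})-s_{\rm line},\qquad\mathbb E\,V(S^X_{B,R})=s_{\rm cell}-\mathbb E\inf_vS(v,Y_{t+1}).$$
It suffices to prove that $s_{\rm cell}\le s_{\rm line}+2^{2-d}M$.

Let $u(A,R)\in K$ be any measurable score. Extend $u$ by zero when its first argument is outside $[0,1+2\sigma]^t$, and define $\bar u$ as in Lemma E.1. Put
$$m=\mathbb E[u(A,R)\mid X,Y_t,W]\in K .$$

Let $G$ be the event $W\in[\eta+2\sigma,1]^t$. Its complement has probability at most $t(\eta+2\sigma)$. On $G$, we have $W-Xr-\sigma Y_t\in[0,1]^t$ for every $r\in[0,\eta]^t$. So on $G$ the conditional law of $R$ given $(X,Y_t,W)$ is uniform, and $m=\bar u(X,W)$.

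Given $Y_t$, the pair $(X,W)$ has density at most one. Apply Cauchy–Schwarz and Lemma E.1 with $z=\sigma Y_t$, for which $\|z\|_1\le2\sigma t$. This gives
$$\mathbb E\|\Pi\bar u(X,C)-m\|\le2t(\eta+2\sigma)+\eta\sqrt{8\pi t}\,(1+2\sigma)^{t/2}\le8d\eta\le2^{2-d}.$$
The Lipschitz property and Jensen's inequality now yield
$$s_{\rm cell}\le\mathbb E\,S(\Pi\bar u(X,C),Y_{t+1})\le\mathbb E\,S(m,Y_{t+1})+2^{2-d}M\le\mathbb E\,S(u(A,R),Y_{t+1})+2^{2-d}M.$$
Taking the infimum over $u$ finishes the proof. ∎

**Proof of Theorem 5.2.** By Lemma E.2, some restriction $S'$ satisfies $V(S')\le(V(S)+2^{2-d}M)/2$. After $d-1$ such steps we reach a surrogate $S_1$ in dimension one with
$$V(S_1)\le2^{1-d}\cdot2M+2^{2-d}M=2^{3-d}M.$$

It is obtained by composing $d-1$ maps $y\mapsto(x,b+xr+\sigma y)$. In each map $b$ and $r$ are fixed, and $x$ is either fixed or independently uniform. Thus $S_1(v,u)=\mathbb E\,S(v,\Xi+hue_d)$, where $\Xi$ is the image of zero under the composition. In particular $V(S_1)=s(Y)-s(Y|U)$.

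It remains to check that $\Xi$ is flat. Each map sends the cube into the next cube, so $\Xi+[0,h]e_d\subset[0,2]^d$. Each map also sends a hyperplane with normal $n$ into a hyperplane, independent of $x$, with normal $(-\langle n,r\rangle,n)$. Starting from $n=1$, the final normal has last coordinate one and $\ell_1$ norm at most $(1+\eta)^{d-1}\le2$. ∎

### E.3. Proof of Theorem 5.1

Write $Q_\Sigma(y)=y^\top\Sigma y+\operatorname{tr}\Sigma$. If $\det\Sigma=1$, then $L(\Sigma,y)\ge D\log\operatorname{tr}\Sigma$, while $L(I,y)\le D\log\beta$. So $\ell(p)$ is also the minimum over all positive definite matrices. An optimal $\Sigma$ for an output $Y$ therefore satisfies the stationarity condition
$$\Sigma^{-1}=D\,\mathbb E\,\frac{YY^\top+I}{Q_\Sigma(Y)}.\tag{12}$$

**Upper bounds.** Let $\Sigma\in\mathcal A$ be optimal for $Y$, and let $\Sigma_\theta\in\mathcal A$ be optimal given $\Theta=\theta$. Write $\Sigma_\theta=\Sigma^{1/2}e^{B_\theta}\Sigma^{1/2}$ with $B_\theta$ symmetric. Matrices in $\mathcal A$ have determinant one and eigenvalues in $[\beta^{-d},\beta]$. Hence $\operatorname{tr}B_\theta=0$ and $\|B_\theta\|_F\le D^{3/2}\log\beta$.

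The matrix
$$G_y=\frac{\Sigma^{1/2}(yy^\top+I)\Sigma^{1/2}}{Q_\Sigma(y)}$$
is positive semidefinite with trace one, so $\|G_y\|_F\le1$. Jensen's inequality in an eigenbasis of $B_\theta$ gives
$$L(\Sigma_\theta,y)-L(\Sigma,y)=D\log\operatorname{tr}(G_ye^{B_\theta})\ge D\langle G_y,B_\theta\rangle .$$
By (12), $\mathbb E\,G_Y=I/D$, which is orthogonal to $\mathbb E\,B_\Theta$. Using (7), we obtain
$$\ell(Y)-\ell(Y|\Theta)\le-D\,\mathbb E\big\langle G_Y,\ \mathbb E[B_\Theta|Y]-\mathbb E\,B_\Theta\big\rangle\le K_GD^{5/2}(\log\beta)\,\mathrm{cut}(\Theta;Y).$$
So $\Lambda^0_0(L)=O(d^{9/2})$. Since $\log|\mathcal Y|=O(d^3)$, Theorem 4.1 applied to $L/(2D\log\beta)$ gives $M^{\rm sp}_\varepsilon(L)\le\mathrm{poly}(d,1/\varepsilon)$.

**Lower bound.** Take an $M$-surrogate with slack one. Compose it with the map $y\mapsto(N,\lfloor Ny\rfloor)$ from $[0,2]^d$ to $\mathcal Y$. Theorem 5.2 gives a flat $\Xi$, with $\langle n,\Xi\rangle=c$, such that $Y=(N,\lfloor N(\Xi+hUe_d)\rfloor)$ satisfies
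$$s(Y)-s(Y|U)\le2^{3-d}M.\tag{13}$$

We show that $U$ is valuable for the task loss. Put $H=Nh=2^{6d}$ and $\nu_u=(-c-hu,\,n)\in\mathbb R^D$ for $u\in[0,1]$. Flatness gives $|c+hu|\le4$, and hence $\|\nu_u\|^2\le20$. Moreover,
$$\langle\nu_u,Y\rangle=\langle\nu_0,Y\rangle-Hu,\qquad|\langle\nu_U,Y\rangle|\le\|n\|_1\le2 .$$

Let $\Sigma$ be optimal for $Y$, and put $Q=Q_\Sigma(Y)$. Define
$$\tau=\frac1{D\,\mathbb E[1/Q]},\qquad\Sigma_u=\Sigma+\tau\nu_u\nu_u^\top .$$
Then $Q_{\Sigma_U}(Y)\le Q+24\tau$. The inequality $\log(1+x)\le x$ and the matrix determinant lemma give
$$\ell(Y|U)-\ell(Y)\le24-\int_0^1\log\big(1+\tau\,\nu_u^\top\Sigma^{-1}\nu_u\big)\,du .$$

Let $\tilde{\mathbb E}$ denote expectation under the law of $Y$ reweighted in proportion to $1/Q$. By (12) and Jensen's inequality,
$$\tau\,\nu_u^\top\Sigma^{-1}\nu_u\ge\tilde{\mathbb E}\big[\langle\nu_u,Y\rangle^2\big]\ge H^2(u-u_0)^2,\qquad u_0=\tilde{\mathbb E}\langle\nu_0,Y\rangle/H .$$
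For every real $u_0$ we have $\int_0^1\log|u-u_0|\,du\ge-1-\log2$. For $d\ge4$, it follows that
$$\ell(Y)-\ell(Y|U)\ge12d\log2-2\log2-26>2 .$$
By Lemma B.1, the left side of (13) is at least one. Therefore $M\ge2^{d-3}$. ∎
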